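# Sequential decision making under a chance constraint: the worst-case number of scenarios is exponential in the horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex program with $n$ variables and a chance constraint can be solved from a number of scenarios that is essentially proportional to $n$, whatever the distribution of the uncertainty. We ask what remains of this fact when decisions are made in $T$ stages, in reaction to the uncertainty seen so far. In our setting each decision lies in a compact convex subset of $R^n$, convex constraints link consecutive decisions and are enforced with no numerical tolerance, and the uncertain parameters of different stages are independent.

For $n\ge2$, violation level $\epsilon\le1/2$ and a sufficiently small relative slack $\rho$ on that level, we prove that the worst-case number of scenarios is $n^T/(\rho^2\epsilon)$, up to factors polynomial in $n$, $T$ and $\ln(1/(\rho\epsilon))$. The lower bound applies to every method and uses only linear constraints. A large slack does not remove the exponential growth. We construct linear programs of polynomial size, with four variables in $[0,1]$ per stage, in which some policy has violation probability $e^{-\Omega(T^{1/4})}$, while any method needs $e^{\Omega(T^{1/4})}$ scenarios in the worst case to bring the violation probability down to $0.9$.

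**Keywords:** Chance constraints, multistage optimization, scenario approach, sample complexity.

## 1 Introduction

We consider decision problems in which choices and observations alternate:
$$x_1,\ \delta_1,\ x_2,\ \delta_2,\ \dots,\ x_T,\ \delta_T,\ x_{T+1}.$$
Each decision $x_t$ belongs to a nonempty compact convex set $\mathcal X\subset R^n$, and $\delta_t\in\Delta_t$ is an uncertain parameter. Stage $t$ imposes the constraint
$$f_t(x_t,x_{t+1},\delta_1,\dots,\delta_t)\le0, \tag{1}$$
where $f_t$ is convex and continuous in $(x_t,x_{t+1})$. Finitely many linear equations and inequalities can be written in this form, and we then call the program *linear*.

A *policy* $\pi$ consists of a first decision $x_1$ and of functions that give $x_{t+1}$ in terms of $\delta_1,\dots,\delta_t$. No parametric form is prescribed for these functions. The multistage chance-constrained program is
$$\mathrm{PCP}_T(\epsilon):\quad \inf_\pi\ c^\top x_1\quad\text{subject to } \mathrm{Prob}\{(1)\text{ fails for some }t\}\le\epsilon . \tag{2}$$
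Costs incurred later can be handled by carrying a budget among the decision variables. For example, minimizing the Value-at-Risk of a sum of bounded convex stage losses leads to (2).

The one-stage case is well understood. It was shown in (M.C. Campi and G. Calafiore 2004, G. Calafiore and M.C. Campi 2005) that, up to logarithms, $n/\epsilon$ sampled constraints yield a solution with violation probability at most $\epsilon$. The sharp bound is in (M.C. Campi and S. Garatti 2008). Discarding some of the samples brings the cost close to the chance-constrained optimum (J. Luedtke and S. Ahmed 2008), and for convex programs the sample size remains essentially linear in $n$ (M.C. Campi and S. Garatti 2011). These bounds for convex programs involve no Lipschitz constant, no tolerance and no property of the distribution.

Less is known for several stages.

- Constraint sampling is applied to parametrized decision rules in (P. Vayanos, D. Kuhn and B. Rustem 2012).
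- The bound in (F. Maggioni, M. Bertocchi, F. Dabbene and R. Tempo 2016) does not depend on $T$. It concerns the existence of a feasible completion of $x_1$ along a new path, rather than the behavior of a policy.
- For expected costs, sampled trees have a number of paths that is exponential in $T$ (A. Shapiro and A. Nemirovski 2005, M. Reaiche 2016). This concerns one particular method, and under regularity conditions the amount of data can be polynomial in $T$ (H. Park and G.A. Hanasusanto 2024).
- Chance-constrained problems with finitely many states and actions are treated in (C. Lu and H. Yi 2026).

### 1.1 The question: does convexity still generalize?

If the stages are independent, $N$ observed trajectories can be recombined into $N^T$ paths. One may therefore hope that the horizon makes computation hard while the data requirement stays moderate. This leads to the question studied here:

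> With independent stages and convex constraints, how many scenarios does the best possible method need in order to solve $\mathrm{PCP}_T(\epsilon)$, if it may slightly exceed the level $\epsilon$?

We show that, in the worst case and for a small enough excess, each stage multiplies this number by $n$. A scenario program with discarding attains this rate (Theorem 1), and no method improves on it (Theorem 2). Exponential growth persists for $n=4$ even if any violation probability up to $0.9$ is accepted (Theorem 3). To our knowledge, no exponential lower bound valid for all methods was known for linear chance-constrained programs with continuous variables and independent stages.

The reason for the lower bounds is that random linear constraints can test whether a real number is an integer, and $T$ stages can test an integer with about $n^{T-1}$ digits. A good first decision must then commit itself to exponentially many separate predictions about the environment.

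## 2 Multistage Scenario Programs

**Assumption 1.** The parameters $\delta_1,\dots,\delta_T$ are independent, so that $\mathrm{Prob}=\mathrm{Prob}_1\times\cdots\times\mathrm{Prob}_T$. ⋆

As is customary in scenario theory, measurability of the policies and of the random quantities below is assumed.

**Definition 1 (Violation probability).** $V(\pi)$ is the probability that the policy $\pi$ violates (1) at one or more stages. When (2) is feasible, its optimal value is denoted by $J^*(\epsilon)$. ⋆

**Definition 2 ($(\epsilon,\rho)$-solution).** A policy is an $(\epsilon,\rho)$-solution if $c^\top x_1\le J^*(\epsilon)$ and $V(\pi)\le(1+\rho)\epsilon$. ⋆

A *scenario* is a trajectory $(\delta_1^{(i)},\dots,\delta_T^{(i)})$ drawn from Prob. A *method* knows $\mathcal X$, $c$ and the functions $f_t$, receives $N$ independent scenarios, and returns a policy. It may use randomization and unlimited computation.

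We first describe a specific method. For a history $h=(\delta_1,\dots,\delta_{t-1})$, let
$$F_t(x,h,\delta)\doteq\{x'\in\mathcal X:\ f_t(x,x',h,\delta)\le0\}.$$
Starting from $W_{T+1}\equiv0$, define
$$G_t(x,h,\delta)\doteq\min_{x'\in F_t(x,h,\delta)}W_{t+1}(x',(h,\delta)),\qquad W_t(x,h)\doteq\frac1N\sum_{i=1}^NG_t(x,h,\delta_t^{(i)}), \tag{3}$$
with $G_t=1$ when $F_t$ is empty. The minimum exists because $W_{t+1}$ takes finitely many values. In words, $W_t$ is the smallest fraction of the recombined future paths that has to be discarded when starting from $x$.

Ties are broken by the order $\prec$, which compares first $c^\top x$ and then the components of $x$ lexicographically.

**Definition 3 (Scenario policy).** The scenario policy $\hat\pi$ takes as $\hat x_1$ the $\prec$-first point of
$$\{x\in\mathcal X:\ W_1(x)\le(1+\rho/3)\epsilon\}. \tag{4}$$
After observing $\delta_t$, it takes as $\hat x_{t+1}$ the $\prec$-first minimizer in the definition of $G_t(\hat x_t,h,\delta_t)$. If $F_t$ is empty, a violation occurs and the policy continues arbitrarily. If (4) is empty, no policy is returned. ⋆

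Section 3.1 shows that these first points exist. Put
$$\kappa\doteq\sum_{j=1}^T(T-j+1)\,n^j .$$
Then $\kappa\le4n^T$ for $n\ge2$, and $\kappa=T(T+1)/2$ for $n=1$.

**Theorem 1.** *Let Assumption 1 hold, let $\epsilon,\beta\in(0,1)$ and $\rho\in(0,1]$, and suppose that $\mathrm{PCP}_T(\epsilon)$ is feasible. If*
$$N\ge\frac{24T^2}{\rho^2\epsilon}\left(\kappa\ln\frac{96T^2\kappa}{\rho^2\epsilon}+\ln\frac2\beta\right), \tag{5}$$
*then, with probability at least $1-\beta$, the scenario policy exists and is an $(\epsilon,\rho)$-solution.* ⋆

The main result is that the factor $n^T$ cannot be avoided.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for all $n\ge2$ and $T\ge2$, there is a linear program with $c=0$ and the following property. Let $\epsilon\in(0,1/2]$ and $\rho\in(0,c_0/n]$. For every method that uses*
$$N\le\frac{c_0\,n^{T-2}}{\rho^2\epsilon\,T\log_2n} \tag{6}$$
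*scenarios, there is a probability satisfying Assumption 1 for which $\mathrm{PCP}_T(\epsilon)$ is feasible, and yet the returned policy has $V>(1+\rho)\epsilon$ with probability at least $1/7$. The probabilities $\mathrm{Prob}_2,\dots,\mathrm{Prob}_T$ are fixed and may be disclosed to the method.* ⋆

Theorem 2 concerns a small slack, and its program has coefficients with exponentially many digits. The next theorem shows that exponential growth depends on neither feature.

**Theorem 3.** *There are absolute constants $c_1,C_1>0$ such that the following holds for all $\epsilon\in(0,1/3]$ and $T\ge C_1\ln^4(1/\epsilon)$. There is a linear program with $c=0$ and $\mathcal X=[0,1]^4$ in which each stage has a bounded number of constraints, whose coefficients are integers of $O(T\ln T)$ bits depending only on the current $\delta_t$. For every method that uses*
$$N\le2^{\,c_1T/\ln^3(1/\epsilon)} \tag{7}$$
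*scenarios, there is a probability satisfying Assumption 1 for which some policy has $V\le\epsilon$, and yet the returned policy has $V>0.9$ with probability at least $0.9$.* ⋆

The proofs are in Section 3.

### 2.1 Discussion of the main results

*Remark 1 (The rate of growth).* Fix $n\ge2$, $\epsilon\le1/2$, $\rho\le c_0/n$ and $\beta<1/7$. Let $N^*(T)$ be the least number of scenarios that suffices for an $(\epsilon,\rho)$-solution with confidence $1-\beta$, for all programs and all product probabilities that make (2) feasible. Theorems 1 and 2 give
$$\lim_{T\to\infty}N^*(T)^{1/T}=n .$$
More precisely, (5) and (6) differ by a factor polynomial in $n$, $T$ and $\ln(1/(\rho\epsilon))$, which we do not determine. For $n=1$, bound (5) is polynomial in $T$. ⋆

*Remark 2 (No polynomial approximation).* Take $\epsilon=T^{-a}$ in Theorem 3, with $a$ fixed and large. It follows that no method using $\mathrm{poly}(n,T,1/\epsilon)$ scenarios can guarantee $V\le\mathrm{poly}(n,T)\,\epsilon$. The choice $\ln(1/\epsilon)=(T/C_1)^{1/4}$ gives the statement in the abstract. ⋆

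*Remark 3 (Right-hand side uncertainty).* For a bit $b$ and a variable $y\in[0,1]$, the product $by$ is the only $y'\in[0,1]$ with $y'\le b$, $y'\le y$ and $y'\ge y+b-1$. Expand the random coefficients of Theorem 3 in binary and apply this substitution. The theorem then holds for programs with $\mathrm{poly}(T)$ variables and constraints per stage, fixed matrices, and uncertainty only in the right-hand sides. ⋆

*Remark 4 (Limits of the results).* The lower bounds rely on (1) being enforced exactly, as it is in one-stage scenario theory. Suppose instead that the $f_t$ are Lipschitz and that the method is granted a tolerance $\tau$ on constraints and cost. Decisions can then be restricted to a grid. The proof of Theorem 1 applies with the grid points as candidates, and gives a bound polynomial in $n$, $T$ and $\ln(1/\tau)$, for a given diameter and Lipschitz constant. Our theorems show that the dependence on $\tau$ cannot be removed at polynomial cost, although it can for one stage.

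Theorem 1 bounds only the amount of data. We make no claim that (3) can be computed efficiently. The constants in Theorems 2 and 3 are not optimized. ⋆

### 2.2 Participants who decide in turn

Section 2.3 of (M.C. Campi and G. Calafiore 2004) considers participants with different uncertain environments and one common decision, and finds that their scenarios help each other. Recent developments are in (S. Garatti et al. 2026).

Program (2) describes participants who act in turn: participant $t$ receives $x_t$, observes $\delta_t$, and hands over $x_{t+1}$. If all decisions had to be announced in advance, this would be a one-stage program in $n(T+1)$ variables, and Theorem 1 would give a bound nearly linear in $nT$.

The ability to react changes this. In Theorem 2, only the environment of the first participant is unknown, and all the others toss coins of known distribution. Nevertheless, each of them multiplies by about $n$ the number of scenarios that the first participant has to collect.

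## 3 Technical preliminaries and proofs

### 3.1 Preliminaries

**Lemma 1 (Helly; see R.T. Rockafellar 1970).** *If finitely many convex sets in $R^n$ have empty intersection, then some $n+1$ or fewer of them have empty intersection.* ⋆

A *tree at stage $t$* is a rooted tree $\mathcal T$ of depth at most $T-t+1$ in which the edges leaving any node carry distinct labels from $\{1,\dots,N\}$. Let $|\mathcal T|$ be the number of its nodes at depth $T-t+1$. Let $\mathcal T_i$ be the subtree below the root edge labelled $i$. We call $\mathcal T$ *thin* if every node has at most $n$ children.

Define recursively $E_t(\mathcal T,h)$ as the set of $x\in\mathcal X$ such that, for every label $i$ at the root,
$$F_t(x,h,\delta_t^{(i)})\cap E_{t+1}(\mathcal T_i,(h,\delta_t^{(i)}))\ne\emptyset. \tag{8}$$
If the root has no edges, this set is $\mathcal X$. The sets $E_t$ are compact and convex, and they can only grow when the tree is pruned. Backward induction in (3) gives
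$$N^{T-t+1}\,(1-W_t(x,h))=\max\{|\mathcal T|:\ x\in E_t(\mathcal T,h)\}. \tag{9}$$
Hence every sublevel set of $W_t(\cdot,h)$ is a finite union of sets $E_t(\mathcal T,h)$. In particular it is compact, so the first points in Definition 3 exist.

The next lemma extends to trees the bound $n$ on the number of support constraints.

**Lemma 2.** *Let $Y\subseteq\mathcal X$ be convex. If $E_t(\mathcal T,h)$ is nonempty and disjoint from $Y$, then $\mathcal T$ can be pruned to a thin tree $\mathcal T'$ such that $E_t(\mathcal T',h)$ is disjoint from $Y$.* ⋆

**Proof.** We use backward induction on $t$. The claim is trivial if the root has no edges.

Otherwise, let $P_i$ be the convex set of $x\in\mathcal X$ that satisfy (8) for the label $i$. The $P_i$ have a common point, while $Y$ and the $P_i$ do not. By Lemma 1, $Y$ and at most $n$ of the $P_i$ already have empty intersection. Delete all the other root edges.

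Now treat the remaining labels one at a time. For the label $i$, let $Y_i$ be the union of the sets $F_t(x,h,\delta_t^{(i)})$ over $x\in Y\cap\bigcap_{j\ne i}P_j$, where the $P_j$ refer to the current tree. The set $Y_i$ is a projection of a convex set, so it is convex. It is disjoint from the nonempty set $E_{t+1}(\mathcal T_i,(h,\delta_t^{(i)}))$. By induction, $\mathcal T_i$ can be made thin while preserving this disjointness. After $P_i$ is updated, the intersection of $Y$ with all the $P_j$ is therefore still empty. ⋆

### 3.2 Proof of Theorem 1

*The cost.* Fix a policy $\pi$ with $V(\pi)\le\epsilon$ and first decision $x_1$. Let $\hat V$ be the fraction of the $N^T$ paths $(\delta_1^{(i_1)},\dots,\delta_T^{(i_T)})$ on which $\pi$ violates a constraint. Then $W_1(x_1)\le\hat V$.

Partition these paths into the cyclic diagonals $\{(i,i+s_2,\dots,i+s_T):i=1,\dots,N\}$, with indices taken modulo $N$. By Assumption 1, each diagonal consists of $N$ independent paths with law Prob. Thus $\hat V$ is an average of binomial frequencies. By Jensen's inequality, the Chernoff bound applies to such an average (W. Hoeffding 1963), and
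$$\mathrm{Prob}^N\{\hat V>(1+\rho/3)\epsilon\}\le e^{-N\rho^2\epsilon/21}\le\beta/2 .$$
So, with probability at least $1-\beta/2$, the set (4) is nonempty and $c^\top\hat x_1\le c^\top x_1$. Let $c^\top x_1$ decrease to $J^*(\epsilon)$. Since these events are nested, the same statement holds with $J^*(\epsilon)$ in place of $c^\top x_1$.

*Short descriptions.* We use a compression argument in the spirit of (S. Floyd and M. Warmuth 1995). Fix $t\le T$ and a non-random history $h$ of length $t-1$. Suppose that $\hat\pi$ exists and has met no violation along $h$.

By (9), each $\hat x_s$ with $s\le t$ is the first point of a set $F\cap E_s(\mathcal T,\cdot)$. Here $F=\mathcal X$ for $s=1$, and otherwise $F$ is the feasible set determined by $\hat x_{s-1}$ and $h$. Apply Lemma 2 to the convex set $Y=\{x\in F:x\prec\hat x_s\}$. It shows that $\mathcal T$ can be taken thin.

Call a list of thin trees, one at each stage $s\le t$, a *description*. A description determines a candidate $y$ for $\hat x_t$ by taking first points successively. If an empty set is met, let $y$ be a fixed point of $\mathcal X$. We have shown that $\hat x_t$ is the candidate of some description.

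A thin tree at stage $s$ can be recorded by labelling the $n+\dots+n^{T-s+1}$ edges of the complete $n$-ary tree with symbols from $\{0,\dots,N\}$, where $0$ marks a missing edge. Hence there are at most $(N+1)^\kappa$ descriptions. Each candidate depends on at most $\kappa$ of the samples $\delta_t^{(i)}$, whose indices are fixed by the description.

*One stage.* Let $\theta\doteq\rho/(8T)$ and $\mu(y)\doteq\int G_t(y,h,\delta)\,d\mathrm{Prob}_t(\delta)$. Note that $G_t$ depends only on the samples of stages later than $t$.

Fix a description. Condition on the samples of all stages other than $t$, and on the stage-$t$ samples named by the description. The remaining terms $\xi_i=G_t(y,h,\delta_t^{(i)})$ are then independent, lie in $[0,1]$, and have mean $\mu(y)$. Therefore
$$\mathbb E\,e^{-2\theta\xi_i}\le1-2\theta\mu(y)+2\theta^2\mu(y)\le e^{-2\theta(1-\theta)\mu(y)}.$$
For each named sample, we use $(1-\theta)\mu(y)-\xi_i\le1$. This gives
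$$\mathbb E\exp\big(2\theta N[(1-\theta)\mu(y)-W_t(y,h)]\big)\le e^{2\theta\kappa}\le e^{\kappa/4}.$$

Let $\Gamma_t(h)$ be the positive part of $(1-\theta)\mu(\hat x_t)-W_t(\hat x_t,h)$. Set $\Gamma_t(h)=0$ if $\hat\pi$ does not exist or has already met a violation along $h$. Summing over the descriptions yields
$$\mathbb E\,e^{2\theta N\Gamma_t(h)}\le1+(N+1)^\kappa e^{\kappa/4}\le(4N)^\kappa. \tag{10}$$

*All stages.* Let $\Gamma\doteq\sum_{t=1}^T\mathbb E_h\Gamma_t(h)$, where $\mathbb E_h$ averages over a new trajectory with the scenarios held fixed. By Jensen's inequality and (10), $\mathbb E\,e^{2\theta N\Gamma/T}\le(4N)^\kappa$. With $A\doteq12T^2/(\rho^2\epsilon)$, Markov's inequality gives
$$\mathrm{Prob}^N\{\Gamma>\rho\epsilon/3\}\le(4N)^\kappa e^{-N/A}\le(8A\kappa)^\kappa e^{-N/(2A)}\le\beta/2.$$
The second inequality uses $\ln(4N)\le\ln(8A\kappa)+N/(2A\kappa)$, and the third is (5).

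Along the new trajectory, let $Z_t=W_t(\hat x_t,h)$ if no violation has occurred before stage $t$, and $Z_t=1$ otherwise. Then $Z_1\le(1+\rho/3)\epsilon$ and $\mathbb E_hZ_{T+1}=V(\hat\pi)$. If no violation has occurred before stage $t$, then $Z_{t+1}=G_t(\hat x_t,h,\delta_t)$. Consequently
$$(1-\theta)\,\mathbb E_hZ_{t+1}\le\mathbb E_hZ_t+\mathbb E_h\Gamma_t(h).$$
Iterating, $(1-\theta)^TV(\hat\pi)\le Z_1+\Gamma$. When $\Gamma\le\rho\epsilon/3$, we obtain
$$V(\hat\pi)\le\frac{1+2\rho/3}{1-\rho/8}\,\epsilon\le(1+\rho)\epsilon .$$
Together with the bound on the cost, this proves the theorem. ⋆

### 3.3 A linear test for integrality

The test borrows an idea from interactive proofs: several claims are replaced by one random combination of them (C. Lund, L. Fortnow, H. Karloff and N. Nisan 1992). Splitting a long integer and recombining its pieces at random is used for cryptographic purposes in (B. Bünz, B. Fisch and A. Szepieniec 2020). Here the policy acts as the prover, and all checks are linear over the reals.

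Fix integers $m\ge2$ and $k\ge1$, and a power of two $\omega\ge2$. Let $R_j\doteq\omega j(j+1)$, and let $S_j$ be the least power of two not smaller than $mR_j$. Define
$$Q_1\doteq2^{14}\omega,\qquad Q_j\doteq Q_{j-1}^m/S_j\quad(j\ge2),\qquad U\doteq mR_1Q_1=2^{15}m\omega^2 .$$
Since $i(i+1)\le2^{i+1}$, we have $\log_2S_i\le1+\log_2(m\omega)+(i+1)$. It follows that $\sum_{i\ge2}m^{1-i}\log_2S_i\le6+\log_2\omega$, and so
$$\log_2Q_j=m^{j-1}\Big(\log_2Q_1-\sum_{i=2}^jm^{1-i}\log_2S_i\Big)\ge8m^{j-1}. \tag{11}$$
In particular, every $Q_j$ is an integer.

The test starts from a real number $z_k$ and runs through the rounds $j=k,\dots,1$. In round $j$, a player chooses $a=(a_0,\dots,a_{m-1})\in R^m$ subject to
$$z_j=\sum_{i=0}^{m-1}Q_j^{\,i}a_i. \tag{12}$$
Then $r$ is drawn uniformly from $\{0,\dots,R_j-1\}^m$, and $z_{j-1}\doteq r^\top a$.

Let $\mathbb D$ be the set of rational numbers whose reduced denominator has no prime factor larger than $R_k$.

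**Lemma 3.** *(i) Let $z_k$ be an integer in $[0,Q_k^m)$. If the player always chooses the digits of $z_j$ in base $Q_j$, then $z_0\in\{0,\dots,U-1\}$.*

*(ii) Let $\mathbb A$ be either $\mathbb D$ or $\{0\}$, and let $z_k\notin\mathbb A$. For every strategy, the probability that (12) holds in all rounds and $z_0\in\mathbb A$ is less than $1/\omega$.* ⋆

**Proof.** (i) The digits give an integer $z_{j-1}$ with $0\le z_{j-1}<mR_jQ_j$. This bound is at most $S_jQ_j=Q_{j-1}^m$ for $j\ge2$, and it equals $U$ for $j=1$.

(ii) The set $\mathbb A$ is an additive group that is closed under division by the integers $1,\dots,R_k$. Suppose that $z_j\notin\mathbb A$. By (12), some $a_i$ is not in $\mathbb A$.

Fix all components of $r$ except $r_i$. If two different values $r_i,r_i'$ both gave $r^\top a\in\mathbb A$, then $(r_i-r_i')a_i\in\mathbb A$. This would give $a_i\in\mathbb A$, a contradiction. So $z_{j-1}\in\mathbb A$ has conditional probability at most $1/R_j$. Finally, $\sum_{j\le k}1/R_j<1/\omega$. ⋆

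The next lemma stores many labels in a single number. Put
$$K\doteq\left\lfloor\frac{2m^k}{\log_2(3\omega m^k)}\right\rfloor. \tag{13}$$

**Lemma 4.** *There are primes $p_1,\dots,p_K\le(3\omega m^k)^2$ with the following properties.*

*(i) For each $\sigma\in\{0,\dots,\omega-1\}^K$, there is an integer $w\in[0,Q_k^{m-1})$ such that every $(w-\sigma_\ell)/p_\ell$ is an integer in $[0,Q_k^{m-1})$.*

*(ii) For each real $w$ and each $\ell$, at most one $s\in\{0,\dots,\omega-1\}$ satisfies $(w-s)/p_\ell\in\mathbb D$.* ⋆

**Proof.** Let $p_\ell$ be the $(R_k+\ell)$-th prime, so that $p_\ell>R_k>\omega$. For $i\ge2$, the $i$-th prime is at most $i^2$, a weak form of the estimates in (J.B. Rosser and L. Schoenfeld 1962). Since $R_k\le2\omega m^k$ and $K\le m^k$, the bound on $p_\ell$ follows.

By (13) and (11), $\prod_\ell p_\ell\le2^{4m^k}\le Q_k^{m-1}$. Property (i) is now the Chinese remainder theorem.

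For (ii), two different labels $s,s'$ would give $(s-s')/p_\ell\in\mathbb D$. But this fraction has reduced denominator $p_\ell>R_k$. ⋆

### 3.4 Proof of Theorem 2

*The program.* Take $m=n$, $k=T-1$ and $\omega=2$. Then $U=2^{17}n$, and we put $\alpha\doteq1/U$.

An *index* is a pair $\nu=(b,\ell)\in\{1,\dots,n\}\times\{1,\dots,K\}$. The quantity rounded in (13) is at least $1$, so the number of indices satisfies
$$K'\doteq nK\ge\frac{n^T}{\log_2(6n^{T-1})}\ge\frac{n^T}{2T\log_2n}.$$

The parameter $\delta_1$ is either a symbol $*$ or a pair $(\nu,s)$ with $s\in\{0,1\}$. If $\delta_1=*$, no constraint is imposed at any stage.

Otherwise, write $x_1=(w_1,\dots,w_n)$. For $t=2,\dots,T$, the decision $x_t$ is the vector $a$ of round $T+1-t$, and $\delta_t$ contains the vector $r$ of that round. There is one exception: in round $k$ we set $a_{n-1}=0$, and use the last component of $x_2$ for a residual $e$. In addition, $\delta_2$ contains a fair coin, and $\delta_T$ contains a number $v$ that is uniform on $\{0,\dots,U-1\}$. All these draws are independent.

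With $z_j$ standing for the right-hand side of (12), the constraints are:

- at stage $1$: $p_\ell z_k+s-w_b=e$;
- at stage $2$, if the coin shows heads: $e=0$;
- at the stage of each round $j\ge2$: $z_{j-1}=r^\top a$;
- at stage $T$, which is round $1$: $r^\top a=v$.

All of them are linear. For $\mathcal X$, take a box that contains the finitely many decisions used by the reference policies below.

*The probability of success.* Fix any policy, and condition on $\delta_1=(\nu,s)$. Since $v$ is independent of everything else, all constraints hold with probability at most $\alpha$.

If $(w_b-s)/p_\ell\notin\mathbb D$, this probability is at most $\alpha/2$. Indeed, if $e\ne0$, the coin must show tails. If $e=0$, then $z_k\notin\mathbb D$ and Lemma 3(ii) applies.

By Lemma 4(ii), the first decision therefore determines a label $\hat\sigma_\nu\in\{0,1\}$ for each $\nu$ such that the success probability is at most $\alpha/2$ when $s\ne\hat\sigma_\nu$.

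Conversely, let $\sigma\in\{0,1\}^{K'}$. The *reference policy* for $\sigma$ chooses each $w_b$ by Lemma 4(i).

- If $s=\sigma_\nu$, it takes $e=0$ and plays as in Lemma 3(i). It succeeds with probability $\alpha$.
- If $s\ne\sigma_\nu$, it takes $e=s-w_b\ne0$ and sets all digits to zero. It succeeds with probability $\alpha/2$.

*The distributions.* Let $g\doteq16U\rho=2^{21}n\rho$. This is at most $1/2$ if $c_0\le2^{-22}$. Let
$$q\doteq\frac{\epsilon}{1-\alpha(3+g)/4}\in[\epsilon,2\epsilon].$$
Under $\mathrm{Prob}_1^\sigma$, we have $\delta_1=*$ with probability $1-q$. Otherwise $\nu$ is uniform, and $s=\sigma_\nu$ with probability $(1+g)/2$.

Given $\nu$, the reference policy succeeds with probability $\alpha(3+g)/4$. It therefore has $V=\epsilon$, and $\mathrm{PCP}_T(\epsilon)$ is feasible.

Given $\nu$, an arbitrary policy succeeds with probability at most $\alpha(3+g)/4$, and at most $\alpha(3-g)/4$ if $\hat\sigma_\nu\ne\sigma_\nu$. Let $d$ be the fraction of indices with $\hat\sigma_\nu\neq\sigma_\nu$. Then
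$$V\ge\epsilon+q\alpha gd/2\ge(1+8\rho d)\,\epsilon. \tag{14}$$

*The estimation bound.* We conclude with the argument of (P. Assouad 1983). If $\sigma$ and $\sigma'$ differ at one index, the Kullback–Leibler divergence between the corresponding laws of $N$ scenarios is
$$N\,\frac q{K'}\,g\ln\frac{1+g}{1-g}\le\frac{8N\epsilon g^2}{K'}.$$
With $c_0=2^{-47}$, condition (6) makes this at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

For $\sigma$ drawn uniformly, each $\hat\sigma_\nu$ is thus wrong with probability at least $1/4$. So $\mathbb E\,d\ge1/4$ for some fixed $\sigma$. Since $d\le1$, the event $d>1/8$ has probability at least $1/7$. On this event, (14) gives $V>(1+\rho)\epsilon$. ⋆

### 3.5 Proof of Theorem 3

We remove the large coefficients by a change of variables. We then repeat the test in such a way that a single success is enough.

Let $\lambda\doteq\lceil\ln(1/\epsilon)\rceil$, and let $\omega$ be the power of two in $[400\lambda,800\lambda)$. Put
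$$m=2,\qquad L\doteq\lambda U=\Theta(\lambda^3),\qquad k\doteq\lfloor T/(L+1)\rfloor-1.$$
If $C_1$ is large, then $k$ exceeds any prescribed multiple of $\lambda$. Since $L\omega=O(\lambda^4)$, formula (13) then gives
$$L(N+1)\le K/\omega\qquad\text{for all }N\le2^{k/2}. \tag{15}$$
For small $c_1$, condition (7) implies $N\le2^{k/2}$.

*Rounds with small coefficients.* The following change of variables is modelled on the halving protocol of (K. Pietrzak 2019). The decision is $(u,y_0,y_1,y_2)\in[0,1]^4$, and primes mark the next decision. In round $j$, we interpret
$$a_0=y_0-Q_jy_1,\qquad a_1=y_1-Q_jy_2,\qquad z_j=y_0-Q_j^2y_2,$$
so that (12) holds identically. For $j\ge2$, the stage of round $j$ imposes
$$u'=u,\qquad y_0'=r_0y_0+r_1y_1,\qquad S_jy_2'=r_0y_1+r_1y_2. \tag{16}$$
Because $Q_{j-1}^2=S_jQ_j$, these equations imply
$$z_{j-1}=y_0'-Q_{j-1}^2y_2'=r^\top a,$$
although $Q_j$ does not occur in them. In round $1$, the expression $z_0=r^\top a$ involves only the small number $Q_1$.

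*The program.* Let $B\doteq\prod_{j=1}^k2R_j$. The program consists of an opening block followed by $L$ trial blocks.

The *opening block* consists of the rounds $k,\dots,1$. Its first stage also requires $By_0=1$ and $y_2=u$. Its last stage requires $z_0=0$ and $u'=u$.

A *trial block* starts with a stage in which a pair $(\ell,s)\in\{1,\dots,K\}\times\{0,\dots,\omega-1\}$ is observed. This stage imposes
$$u'=u,\qquad p_\ell y_0'=y_0-su,\qquad y_2'=0.$$
The rounds $k,\dots,1$ follow. In the last of them, an independent $v$, uniform on $\{0,\dots,U-1\}$, is observed together with $r$, and the constraint is
$$|z_0-vu|\le Uu'. \tag{17}$$
The last trial block also requires $u'=0$ at its end.

This uses $k+L(k+1)\le T$ stages, and any remaining stages are unconstrained. All coefficients are integers of $O(T\ln T)$ bits that depend only on the current observation.

The distribution is indexed by $\sigma\in\{0,\dots,\omega-1\}^K$. Independently in each trial block, $\ell$ is uniform and $s=\sigma_\ell$. For each fixed $\sigma$, Assumption 1 holds.

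*A policy with $V\le\epsilon$.* Let $w$ be given by Lemma 4(i), and start with $u=1/(BQ_k^2)$. In the opening block $z_k=0$, and the policy uses $a=0$ in every round.

The policy enters each trial block with $y=(wu,0,0)$. Then $z_k/u$ is an integer in $[0,Q_k)$. In round $j$, it takes $a$ equal to $u$ times the digits of $z_j/u$.

These choices are realized by setting $y_1=a_1+Q_jy_2$, which gives $0\le y_2\le y_1\le y_0$. We have $y_0\le1/B$ on entering a block and in round $k$. By (16), $y_0'\le2R_jy_0$. Hence all decisions stay in $[0,1]^4$.

By Lemma 3(i), $z_0/u\in\{0,\dots,U-1\}$. If $z_0\ne vu$, the policy keeps $u'=u$, which satisfies (17). If $z_0=vu$, it moves to the zero vector and stays there, which satisfies all the remaining constraints. A violation occurs only if all $L$ trials miss, so
$$V=(1-1/U)^L\le e^{-\lambda}\le\epsilon.$$

*An arbitrary method.* Draw $\sigma$ uniformly, run the method, and run the returned policy on a new trajectory. The final value of $u$ must be zero. So, if no constraint is violated, one of the following occurs:

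(a) the constraints of the opening block hold with $u=0$;

(b) some trial block starts with $u>0$, its constraints hold, and $z_0=vu$.

In case (a), $z_k=1/B\ne0$ and $z_0=0$. By Lemma 3(ii) with $\mathbb A=\{0\}$, this has probability less than $1/\omega$.

For case (b), fix a trial block. Condition on the scenarios, on the randomness of the method, and on the trajectory before the block. This fixes $u>0$ and $w\doteq y_0/u$. It also reveals at most $L(N+1)$ components of $\sigma$, and the other components remain uniform.

The first stage of the block forces $z_k/u=(w-\sigma_\ell)/p_\ell$. By Lemma 4(ii) and (15), this number lies in $\mathbb D$ with probability at most
$$\frac{L(N+1)}K+\frac1\omega\le\frac2\omega .$$
Apply Lemma 3(ii) to the quantities $z_j/u$ and $a/u$. The probability that the constraints of the rounds hold and $z_0/u\in\mathbb D$ is at most $3/\omega$. Since $v$ is independent and uniform, (b) occurs in this block with probability at most $3/(\omega U)$.

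Adding over the blocks,
$$\mathbb E[1-V]\le\frac1\omega+\frac{3L}{\omega U}\le\frac{4\lambda}\omega\le\frac1{100}.$$
The same bound then holds for some fixed $\sigma$. For that $\sigma$, Markov's inequality gives $V>0.9$ with probability at least $0.9$. ⋆

## 4 A numerical example

We illustrate one round of the test, with much smaller parameters than those used in the proofs. Take the primes $7,11,13$ and the decision $w=638$, whose residues are $1,0,1$. Let $m=2$ and $Q=10$, and let $r$ be uniform on $\{0,\dots,5\}^2$.

Suppose that the environment presents $p=11$ and $s=0$, as $w$ predicts. Then $z=638/11=58$. The digits $a=(8,5)$ give $8r_0+5r_1$, which is an integer for all $36$ values of $r$.

Suppose instead that $s=1$. Then $z=58-1/11$, and the policy must place the fraction somewhere. One admissible choice is $a=(8+9/11,\ 5-1/11)$, which gives
$$8r_0+5r_1+\frac{9r_0-r_1}{11}.$$
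This is an integer only for $r=(0,0),(3,5),(4,3),(5,1)$, that is, in $4$ cases out of $36$. By the argument of Lemma 3, no choice of $a$ achieves more than $6$ cases.

The single variable $w$ thus makes one prediction for each prime, and later decisions can seldom repair a wrong one. With $m=2$, each further round roughly doubles the number of primes that can be used.
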